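# A matrix inequality at one point gives global convergence of damped mirror descent in non-convex games with quadratic measures and coupling constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider global generalized Nash equilibria (GNE) of games whose payoffs are convex functions of quadratic measures. Chen, Cao, Johansson and Hong proposed a damping-based mirror descent for such games. Their convergence proof uses monotonicity on the whole domain, and we show by an explicit periodic orbit that their stated assumption is insufficient. For measures that are quadratic in the joint action, and canonical functions with strongly convex conjugates, we replace monotonicity by positive definiteness of one explicit matrix at one stationary point. We add a curvature damping with a self-tuned gain and prove that the trajectories are bounded if and only if such a point exists. In that case they all converge, and when the canonical dual variables are unrestricted the limiting action is a global GNE. The coupling constraints may be weakly convex inequalities and quadratic equalities. The time-averaged squared error is $O(1/t)$, and convergence is exponential under regularity conditions. If the matrix is only positive semidefinite, finding even an approximate GNE is NP-hard.**

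## I. Introduction

In a non-convex game, a profile that satisfies every player's first-order conditions need not be an equilibrium. Canonical duality [2] gives a test for global optimality when the payoffs have the form

$$J_i(x_i,x_{-i})=\Psi_i(\Lambda_i(x_i,x_{-i})),$$

with $\Psi_i$ convex and the measures $\Lambda_i$ quadratic. Such payoffs occur in sensor localization, robust learning and resource allocation [1], [3], [4].

Chen, Cao, Johansson and Hong [1] extended the approach of [3] to coupling constraints. They confine player $i$'s dual variable to a set $\mathscr E_i^+$ on which that player's complementary function is strongly convex. Their main theorem [1, Theorem 2] asserts that mirror descent with Bregman damping [5] converges to a stationary point whenever these sets are nonempty. The limit is a global GNE if it passes a duality test. The step from (15) to (16) in their proof, however, uses monotonicity of the whole pseudo-gradient, whereas the sets $\mathscr E_i^+$ control only diagonal blocks of its Jacobian. Section VI shows that the assertion fails without a further hypothesis.

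Several other conditions are known to give convergence. They include the Minty condition and variational stability [6], [7], [8], hypomonotonicity with an inverse Lipschitz bound [9], and quasi-strong monotonicity or Jacobian nondegeneracy [10]. Each is imposed throughout the domain. Path-following methods [11] avoid such conditions but target stationary points. Semidefinite hierarchies [12] find global equilibria of generic polynomial games, without a polynomial bound on their cost. In optimization and in potential games, a condition at a single point is enough, namely a positive definite Hessian of the complementary function [2], [4].

We obtain a one-point condition for games that need not have a potential. Our starting point is an observation of Dvijotham, Low and Chertkov [13] about power flow equations: the region where a quadratic map is monotone is described by a linear matrix inequality, so a solution in that region can be found from a variational inequality restricted to it. Our dynamics neither projects onto this region nor needs to start in it. The contributions are as follows.

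- For jointly quadratic measures and strongly convex conjugates, we construct a concave matrix function $H$ that bounds the non-monotonicity of the game. It also certifies global GNE, including under non-convex coupling constraints (Lemma 1 and Theorem 1).
- We add a curvature damping to the dynamics of [1] (Algorithm 1). Its trajectories are bounded exactly when some stationary point has $H\succ0$, and then all of them converge (Theorem 2). The monotone case behind the proof in [1] corresponds to a constant $H$.
- We give a game with no Minty solution in which the dynamics of [1] cycles and ours converges. We also show that relaxing $H\succ0$ to $H\succeq0$ makes the problem NP-hard (Proposition 1 and Theorem 3).

Sections II and III present the game and its complementary problem. Section IV gives the algorithm and Section V its analysis. Section VI contains the example and the hardness result, and Section VII concludes.

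## II. Non-convex game formulation

Player $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subset\mathbb R^n$. Write $x=\mathrm{col}\{x_i\}$ and $\Omega=\prod_i\Omega_i$. There are finitely many canonical terms, indexed by $l$, and term $l$ has a set of owners $O_l\subseteq\mathcal I$. The payoffs are

$$J_i(x)=\sum_{l:\,i\in O_l}\Psi_l(\Lambda_l(x)).\tag{1}$$

Here $\Lambda_l:\mathbb R^{Nn}\to\mathbb R^{q_l}$ is $C^1$, and $\Psi_l$ is convex and differentiable on an open convex set containing $\Lambda_l(\Omega)$. Player $i$ solves

$$\min_{x_i\in\Omega_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0.\tag{2}$$

The maps $g$ and $h$ have $m$ and $m'$ components. Each $h_j$ is a polynomial of degree at most two. Each $g_j$ is $C^1$, and a symmetric matrix $G_j$ is given such that $g_j(x)-\frac12x^TG_jx$ is convex on $\Omega$.

*Remark 1:* The model of [1] has one term for each player, with $O_i=\{i\}$, $G_j=0$ and $h$ affine. Shared terms cover potential games such as sensor localization. The matrices $G_j$ may have negative eigenvalues, so separation constraints $\|x_i-x_j\|^2\ge r^2$ are allowed.

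*Definition 1:* A feasible profile is an $\varepsilon$-GNE if no player can lower its payoff by more than $\varepsilon$ through a feasible unilateral deviation. A $0$-GNE is a global GNE.

## III. Complementary reformulation

Let $\Psi_l^*$ be the conjugate of $\Psi_l$. Choose nonempty closed convex sets $E_l$ on which $\Psi_l^*$ is strictly convex and is the restriction of a $C^1$ function. We call these dual sets *full* if $E_l\supseteq\nabla\Psi_l(\Lambda_l(\Omega))$ for every $l$. For $\Psi_l=\frac12\|\cdot\|^2$, one may take $E_l=\mathbb R^{q_l}$.

Put $z=(x,\sigma,\alpha,\beta)\in Z=\Omega\times\prod_lE_l\times\mathbb R_+^m\times\mathbb R^{m'}$. The complementary functions and the pseudo-gradient are

$$\Gamma_i(z)=\sum_{l:\,i\in O_l}\big(\sigma_l^T\Lambda_l(x)-\Psi_l^*(\sigma_l)\big)+\alpha^Tg(x)+\beta^Th(x),$$

$$F(z)=\mathrm{col}\big\{\{\nabla_{x_i}\Gamma_i\}_i,\ \{\nabla\Psi_l^*(\sigma_l)-\Lambda_l(x)\}_l,\ -g(x),\ -h(x)\big\}.$$

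A point $z^\diamond\in Z$ is *stationary* if

$$(z-z^\diamond)^TF(z^\diamond)\ge0\qquad\forall z\in Z.\tag{3}$$

At such a point, $x^\diamond$ is feasible, $\alpha^{\diamond T}g(x^\diamond)=0$, and $\sigma_l^\diamond$ is the unique maximizer of $\sigma_l^T\Lambda_l(x^\diamond)-\Psi_l^*(\sigma_l)$ on $E_l$. For full dual sets, the Fenchel–Young inequality therefore gives the duality relation

$$\sigma_l^\diamond=\nabla\Psi_l(\Lambda_l(x^\diamond))\quad\text{for all }l.\tag{4}$$

In [1], the dual sets $\mathscr E_i^+$ are cut down by the condition $P_i(\sigma_i):=\nabla^2_{x_i}(\sigma_i^T\Lambda_i)\succeq\kappa_xI$, so (4) has to be tested afterwards.

*Definition 2:* A *curvature matrix* is a $C^1$ map $H$ from $Z$ to the symmetric $Nn\times Nn$ matrices such that $v^TH(z)v$ is concave in $z$ for every $v$, and for all $z,z'\in Z$,

$$(z-z')^T(F(z)-F(z'))\ge\tfrac12(x-x')^T\big(H(z)+H(z')\big)(x-x').\tag{5}$$

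The monotonicity invoked in [1] amounts to (5) with $H\equiv\kappa_xI$. We allow $H$ to be indefinite. The next assumption, which imposes no sign condition on the measures, provides an explicit choice.

*Assumption 1:* Every component of $\Lambda_l$ is a polynomial of degree at most two in the joint action $x$, and $\Psi_l^*$ is $\mu_l$-strongly convex on $E_l$.

The model of [1] requires the measures to be quadratic only in the owner's action. Its explicit examples are jointly quadratic.

Let $\Pi_l$ be the coordinate projection onto the actions of the players in $O_l$. The matrix $C_l(x)=D\Lambda_l(x)(I-\Pi_l)$ describes the influence of non-owners on term $l$. With $\operatorname{sym}A=(A+A^T)/2$, define

$$M(\sigma)=\operatorname{sym}\sum_l\Pi_l\nabla_x^2(\sigma_l^T\Lambda_l),$$

$$H(z)=M(\sigma)+\sum_j\alpha_jG_j+\sum_j\beta_j\nabla^2h_j-\sum_l\frac{C_l(x)^TC_l(x)}{4\mu_l}.\tag{6}$$

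*Lemma 1:* Under Assumption 1, (6) is a curvature matrix. Moreover, with $d=x-x'$, $\delta=\sigma-\sigma'$ and $\bar z=(z+z')/2$, inequality (5) remains true when

$$\sum_l\mu_l\Big\|\delta_l-\frac{C_l(\bar x)d}{2\mu_l}\Big\|^2\tag{7}$$

is added to its right side.

*Proof.* The first three terms of (6) are linear in $z$, and $C_l$ is affine in $x$. Hence $v^THv$ is concave.

The increment of a quadratic map equals its derivative at the midpoint applied to the increment of the argument. Term $l$ therefore contributes to the left side of (5) at least

$$d^T\Pi_l\nabla_x^2(\bar\sigma_l^T\Lambda_l)d+\delta_l^TD\Lambda_l(\bar x)\Pi_ld-\delta_l^TD\Lambda_l(\bar x)d+\mu_l\|\delta_l\|^2.$$

The last three summands equal

$$\mu_l\Big\|\delta_l-\frac{C_l(\bar x)d}{2\mu_l}\Big\|^2-\frac{\|C_l(\bar x)d\|^2}{4\mu_l}.$$

The constraint $g_j$ contributes

$$\alpha_j\big[g_j(x')-g_j(x)+\nabla g_j(x)^Td\big]+\alpha_j'\big[g_j(x)-g_j(x')-\nabla g_j(x')^Td\big].$$

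Each bracket is at least $\frac12d^TG_jd$, so this is at least $\bar\alpha_jd^TG_jd$. In the same way, $h_j$ contributes exactly $\bar\beta_jd^T\nabla^2h_jd$. The total is at least $d^TH(\bar z)d$ plus (7). Concavity gives $H(\bar z)\succeq\frac12(H(z)+H(z'))$. □

Suppose that $\Psi_l^*=\frac{\mu_l}2\|\cdot\|^2$ and that $g_j$ is quadratic with $G_j=\nabla^2g_j$. Then (6) is a Schur complement of the symmetrized Jacobian of the $(x,\sigma)$-block of $F$. In this case $H(z)\succ0$ says exactly that this symmetrized Jacobian is positive definite at $z$.

The argument of [1, Theorem 1] extends to the present setting.

*Theorem 1:* Let Assumption 1 hold, with $H$ given by (6). If a stationary point $z^\diamond$ satisfies $H(z^\diamond)\succeq0$ and (4), then $x^\diamond$ is a global GNE. Condition (4) is automatic for full dual sets.

*Proof.* Regard $\Gamma_i$ as a function of $x_i$, with all other variables fixed at $z^\diamond$. It is the sum of a convex function and a quadratic whose Hessian is the $i$th diagonal block of

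$$H(z^\diamond)+\sum_l\frac{C_l(x^\diamond)^TC_l(x^\diamond)}{4\mu_l}.$$

Thus it is convex, and by (3) it attains its minimum over $\Omega_i$ at $x_i^\diamond$. For every feasible deviation $x_i$,

$$J_i(x_i,x_{-i}^\diamond)\ge\Gamma_i(x_i)\ge\Gamma_i(x_i^\diamond)=J_i(x^\diamond).$$

The first inequality uses Fenchel–Young and feasibility. The equality uses (4) and complementarity. □

## IV. Damping-based mirror descent

Choose $C^1$ strongly convex generating functions $\phi_i$ on $\Omega_i$ and $\varphi_l$ on $E_l$. The mirror map of $\phi_i$ is

$$\nabla\phi_i^*(y_i)=\operatorname*{argmin}_{x_i\in\Omega_i}\{\phi_i(x_i)-y_i^Tx_i\},$$

and $\nabla\varphi_l^*$ is defined likewise. For a symmetric matrix, $[\cdot]^+$ replaces negative eigenvalues by zero. We write $\langle\Sigma,H\rangle=\operatorname{tr}(\Sigma H)$. Gradients of this expression are always taken with $\Sigma$ held fixed.

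---

**Algorithm 1**

**Input:** a curvature matrix $H$ and a constant $a>0$ with $a\ge\frac12\operatorname{diam}(\Omega)^2$.

**Initialize:** arbitrary $y(0),\nu(0),s(0),\beta(0)$, and $\gamma(0)>0$.

$$\begin{aligned}
\dot y_i&=-\nabla_{x_i}\Gamma_i+\nabla\phi_i(x_i)-y_i+\nabla_{x_i}\langle\Sigma,H\rangle, & x_i&=\nabla\phi_i^*(y_i),\\
\dot\nu_l&=\Lambda_l(x)-\nabla\Psi_l^*(\sigma_l)+\nabla\varphi_l(\sigma_l)-\nu_l+\nabla_{\sigma_l}\langle\Sigma,H\rangle, & \sigma_l&=\nabla\varphi_l^*(\nu_l),\\
\dot s&=g(x)+\alpha-s+\nabla_\alpha\langle\Sigma,H\rangle, & \alpha&=[s]^+,\\
\dot\beta&=h(x)+\nabla_\beta\langle\Sigma,H\rangle,\\
\dot\gamma&=\operatorname{tr}\Sigma, & \Sigma&=[aI-\gamma H(z)]^+.
\end{aligned}$$

---

The terms containing $\Sigma$ are the *curvature damping*. They push the state in a direction that raises the eigenvalues of $H$ lying below $a/\gamma$. The gain $\gamma$ grows while the damping is active, as in high-gain adaptive control [14], so no eigenvalue margin has to be known. If $H$ is constant, the new terms vanish and the dynamics of [1] is recovered.

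For a compact form, let $p=(y,\nu,s,\beta)$ and

$$\omega(z)=\sum_i\phi_i(x_i)+\sum_l\varphi_l(\sigma_l)+\tfrac12\|\alpha\|^2+\tfrac12\|\beta\|^2,\qquad\omega^*(p)=\max_{z\in Z}\{p^Tz-\omega(z)\}.$$

Then $z=\nabla\omega^*(p)$ is Lipschitz in $p$, and

$$\dot p=-F_\gamma(z)-\eta,\qquad F_\gamma=F-\nabla_z\langle\Sigma,H\rangle,\qquad\eta=p-\nabla\omega(z).\tag{8}$$

The vector $\eta$ lies in the normal cone of $Z$ at $z$. The right side is continuous, so solutions exist. A *trajectory* means any maximal solution $(p,\gamma)$. A bounded trajectory is defined for all $t\ge0$.

*Remark 2:* Like the dynamics of [1], Algorithm 1 is centralized. It needs one symmetric eigendecomposition of order $Nn$ to form $\Sigma$. In exchange, the sets $E_l$ can be boxes or whole spaces, so the mirror maps need not involve a matrix inequality.

## V. Dynamics analysis

*Theorem 2:* Let $H$ be a curvature matrix. The following are equivalent.

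- **(A)** Some stationary point $z^\diamond$ satisfies $H(z^\diamond)\succ0$.
- **(B)** Some trajectory of Algorithm 1 is bounded.
- **(C)** Every trajectory of Algorithm 1 exists for all $t\ge0$ and converges.

When they hold, every trajectory has the following properties.

1. The variable $z(t)$ converges to a stationary point at which $H\succ0$. Moreover, $(x(t),\sigma(t))\to(x^\diamond,\sigma^\diamond)$ and $\Sigma(t)\to0$.
2. If $H(z^\diamond)\succeq\kappa I$ with $\kappa>0$, then
$$\int_0^\infty\|x(t)-x^\diamond\|^2dt\le\frac2\kappa\Big(V_0+\kappa\gamma(0)-a+a\log\frac a{\kappa\gamma(0)}\Big),\tag{9}$$
where $V_0=\omega^*(p(0))+\omega(z^\diamond)-p(0)^Tz^\diamond$.

Suppose also that Assumption 1 holds and $H$ is given by (6).

3. If the dual sets are full, then $x^\diamond$ is a global GNE.
4. Let $\nabla\phi_i,\nabla\varphi_l,\nabla g_j$ be Lipschitz. Suppose either that no coupling constraint is active at $x^\diamond$, or that $x^\diamond\in\operatorname{int}\Omega$ and the active constraints have linearly independent gradients there. (Equalities count as active.) Then $z(t)$ converges exponentially.

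*Proof.* (i) *Effect of the curvature damping.* Let $z^\diamond$ be stationary with $H(z^\diamond)\succeq\kappa I$, $\kappa>0$, and put $d=x-x^\diamond$. We claim that for all $z\in Z$ and $\gamma>0$,

$$(z-z^\diamond)^TF_\gamma(z)\ge\frac\kappa2\|d\|^2+\Big(\kappa-\frac a\gamma\Big)\operatorname{tr}\Sigma.\tag{10}$$

By (3) and (5),

$$(z-z^\diamond)^TF(z)\ge\tfrac\kappa2\|d\|^2+\tfrac12d^TH(z)d.$$

Since $\Sigma\succeq0$, the function $\langle\Sigma,H(\cdot)\rangle$ is concave. Hence

$$(z-z^\diamond)^T\nabla_z\langle\Sigma,H(z)\rangle\le\langle\Sigma,H(z)-H(z^\diamond)\rangle\le\langle\Sigma,H(z)\rangle-\kappa\operatorname{tr}\Sigma.$$

It remains to bound $\frac12d^TH(z)d-\langle\Sigma,H(z)\rangle$ from below. In an orthonormal eigenbasis of $H(z)$, with eigenvalues $\lambda_j$, this quantity is

$$\sum_j\lambda_j\big(\tfrac12d_j^2-\Sigma_j\big),\qquad\Sigma_j=[a-\gamma\lambda_j]^+.$$

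If $\lambda_j\le0$, then $\Sigma_j\ge a\ge\frac12d_j^2$, so the summand is nonnegative. If $\lambda_j>0$, the summand is at least $-\lambda_j\Sigma_j\ge-(a/\gamma)\Sigma_j$, because $\Sigma_j>0$ forces $\lambda_j<a/\gamma$. This proves (10).

We record a refinement. The identity $\Sigma(aI-\gamma H)=\Sigma^2$ gives

$$\langle\Sigma,H(z)\rangle=\frac{a\operatorname{tr}\Sigma-\|\Sigma\|_F^2}{\gamma}.$$

Whenever $H(z)\succeq0$, we may therefore add $\|\Sigma\|_F^2/\gamma$ to the right side of (10).

(ii) *Condition (A) makes every trajectory bounded.* For $\hat z\in Z$, consider the Fenchel coupling [6]

$$\begin{aligned}V_{\hat z}(p)&=\omega^*(p)+\omega(\hat z)-p^T\hat z\\&=\big[\omega(\hat z)-\omega(z)-\nabla\omega(z)^T(\hat z-z)\big]+\eta^T(z-\hat z).\end{aligned}\tag{11}$$

The last term is nonnegative. Thus $V_{\hat z}$ dominates a positive multiple of $\|z-\hat z\|^2$, and it vanishes when $z=\hat z$. Along (8),

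$$\dot V_{\hat z}=-(z-\hat z)^TF_\gamma(z)-\eta^T(z-\hat z).\tag{12}$$

For the gain, define

$$B_\kappa(\gamma)=\kappa\gamma-a-a\log(\kappa\gamma/a).$$

This function is nonnegative, vanishes at $\gamma=a/\kappa$, and tends to infinity with $\gamma$. Its time derivative is $(\kappa-a/\gamma)\operatorname{tr}\Sigma$. Hence (10) and (12) give

$$\frac d{dt}\big(V_{z^\diamond}+B_\kappa\big)\le-\frac\kappa2\|x-x^\diamond\|^2.\tag{13}$$

So $z$ and $\gamma$ are bounded. By (8), $\dot p+p$ is bounded, and therefore so is $p$. Integrating (13) proves (9).

(iii) *A bounded trajectory has a stationary limit point with $H\succ0$.* In this step we do not assume (A).

The gain increases to a finite limit $\gamma_\infty$. The function $\operatorname{tr}\Sigma$ is integrable and uniformly continuous in time, so $\Sigma\to0$ by Barbalat's lemma. Put $\kappa'=a/\gamma_\infty$. Then $H\succeq\kappa'I$ at every limit point of $z(t)$. By concavity, the same holds on the convex hull $\mathcal C$ of these limit points, which is compact.

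Since $F$ is continuous, there is $\hat z\in\mathcal C$ with $(z-\hat z)^TF(\hat z)\ge0$ for all $z\in\mathcal C$ [15, Corollary 2.2.5]. By (5),

$$(z-\hat z)^TF(z)\ge\kappa'\|x-\hat x\|^2\qquad\forall z\in\mathcal C.\tag{14}$$

Let $\mathcal L$ be the compact set of limit points of $p(t)$. By the Arzelà–Ascoli theorem, a sequence of time shifts of $p$ converges locally uniformly to a solution of

$$\dot p=-F(z)+\nabla\omega(z)-p\tag{15}$$

with values in $\mathcal L$. Along this solution, (14) gives $\dot V_{\hat z}\le-\kappa'\|x-\hat x\|^2$, so $x\to\hat x$ by Barbalat's lemma. Taking a limit of time shifts again, we obtain a solution of (15) in $\mathcal L$ with $x\equiv\hat x$.

We show that this last solution converges. Each of its components $s_j$ and $\beta_j$ is a bounded solution of a scalar autonomous Lipschitz equation, hence is monotone and convergent. Let $\tilde\sigma$ maximize $\sum_l(\sigma_l^T\Lambda_l(\hat x)-\Psi_l^*(\sigma_l))$ over the projection of $\mathcal C$ onto the $\sigma$-coordinates. The $\sigma$-part of (11), centered at $\tilde\sigma$, has derivative at most

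$$-\sum_l(\sigma_l-\tilde\sigma_l)^T\big(\nabla\Psi_l^*(\sigma_l)-\nabla\Psi_l^*(\tilde\sigma_l)\big).$$

Strict convexity and Barbalat's lemma give $\sigma\to\tilde\sigma$.

Thus $z$ tends to a point $z^e$ along this solution. By (15), $p$ tends to $p^e=\nabla\omega(z^e)-F(z^e)$, which belongs to $\mathcal L$. Since $z^e=\nabla\omega^*(p^e)$, the vector $-F(z^e)$ is normal to $Z$ at $z^e$. So $z^e$ is stationary and $H(z^e)\succeq\kappa'I$. In particular, (B) implies (A).

(iv) *Every bounded trajectory converges.* Apply (13) to the original trajectory, with $z^e$ and $\kappa'$ in place of $z^\diamond$ and $\kappa$. The function $V_{z^e}+B_{\kappa'}$ is nonincreasing in time and vanishes at the limit point $(p^e,\gamma_\infty)$. It therefore tends to zero. Hence $z(t)\to z^e$, and (8) gives $p(t)\to p^e$. Together with (ii), this shows that (A) implies (C). Clearly (C) implies (B).

For two stationary points, the left side of (5) is nonpositive. If $H\succ0$ at both, their actions coincide. Their canonical dual variables then coincide too, since these are determined by the action. This proves property 1, and property 3 follows from Theorem 1.

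(v) *Exponential convergence.* Now let $z^\diamond$ be the limit of the trajectory, and let $\kappa=\lambda_{\min}(H(z^\diamond))$. We consider large $t$, so that $H(z)\succeq0$. For each inactive constraint, $s_j\to g_j(x^\diamond)<0$, so also $\alpha_j=0$ for large $t$. Below, $c$ and $K$ denote positive constants that may change from line to line.

Let $e$ collect the errors in the multipliers of the active constraints, and put

$$\zeta^2=\|x-x^\diamond\|^2+\|\sigma-\sigma^\diamond\|^2+\|\Sigma\|_F^2,\qquad W=V_{z^\diamond}+B_\kappa(\min\{\gamma,a/\kappa\}).$$

Keep the term (7) and the refinement at the end of (i). Since $C_l$ and $\gamma$ are bounded, the computation leading to (13) gives

$$\dot W\le-c\zeta^2-\eta^T(z-z^\diamond).\tag{16}$$

The definition of $\Sigma$ gives $a-\gamma\kappa\le\|\Sigma\|+\gamma\|H(z)-H(z^\diamond)\|$. Also, $B_\kappa(\gamma)\le K(a-\gamma\kappa)^2$ for $\gamma(0)\le\gamma\le a/\kappa$. Together with (11) and the Lipschitz continuity of $\nabla\omega$, these bounds yield

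$$W\le K(\zeta^2+\|e\|^2)+\eta^T(z-z^\diamond).\tag{17}$$

If no constraint is active, then $e$ is absent and $\dot W\le-cW$.

Otherwise, let $A$ be the Jacobian of the active constraints at $x^\diamond$, which has full row rank. For large $t$ we have $x\in\operatorname{int}\Omega$, so $y_i=\nabla\phi_i(x_i)$. Writing $y^\diamond=\lim y(t)$, we get

$$\|y-y^\diamond\|\le K\|x-x^\diamond\|,\qquad\|\dot y+A^Te\|\le K\zeta.$$

Moreover, $\|\dot e\|\le K\zeta$ almost everywhere. Indeed, the active constraints vanish at $x^\diamond$, and almost everywhere $\dot\alpha_j$ equals either $0$ or $g_j(x)+\langle\Sigma,G_j\rangle$.

The cross term $X=(y-y^\diamond)^TA^Te$ therefore satisfies

$$|X|\le KW,\qquad\dot X\le-c\|e\|^2+K\zeta^2\quad\text{a.e.}$$

For small $\theta>0$, the function $W+\theta X$ lies between $W/2$ and $2W$. By (16) and (17), its derivative is at most $-c(W+\theta X)$ almost everywhere. In both cases $W$ decays exponentially, and so does $\|z-z^\diamond\|$. □

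*Remark 3:* With $H\equiv\kappa_xI$, Theorem 2 contains the conclusion of [1, Theorem 2] under the monotonicity used in its proof, and it adds convergence of the multipliers. Under Assumption 1, monotonicity is replaced by an inequality at one point, and the sets $\mathscr E_i^+$ and the final duality test can be dropped. The bound (9) has no explicit dependence on $N$, $n$ or the number of measures. Condition (A) characterizes convergence of Algorithm 1, but a game can have a GNE without satisfying it.

*Remark 4:* Properties 1–3 need no constraint qualification, and (A) needs only one suitable multiplier. Redundant constraints can therefore weaken the condition. For affine $h$, append $\|h(x)\|^2\le0$ with $G=2Dh^TDh$. Every nonnegative multiplier for this constraint preserves stationarity. By Finsler's lemma, it then suffices that the original matrix (6) at $z^\diamond$ be positive definite on $\ker Dh$.

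## VI. An example and the limit of the condition

We first show that the dynamics of [1] has to be modified, even under (A).

Take $N=n=2$, $\Omega_i=[-2,2]^2$, $g(x)=\|x\|^2-5$, and no equality constraint. Let $R$ be the rotation by $\pi/2$. Player $i$, with opponent $j$, owns the term given by $\Psi_i=\frac12\|\cdot\|^2$ and

$$\Lambda_i(x)=\big(1+\tfrac12\|x_i\|^2,\ \ x_i^T(I+R)x_j-2\|x_j\|^2,\ \ \|x_i\|^2-\|x_j\|^2\big).$$

The payoffs are non-convex: at $x_i=0$ and $\|x_j\|=1$, the Hessian $\nabla_{x_i}^2J_i$ is $-I$ plus a matrix of rank one. The measures take values in $[-30,30]^3$. With $\kappa_x=\frac12$, the dual sets of [1] are the nonempty sets

$$\mathscr E_i^+=\{\sigma_i\in[-30,30]^3:\ \sigma_{i1}+2\sigma_{i3}\ge\tfrac12\}.$$

We use these dual sets and the generating functions $\frac12\|\cdot\|^2$.

*Proposition 1:* In this game, the dynamics of [1] has a nonconstant periodic trajectory. There is no Minty solution, that is, no $\hat z\in Z$ with $(z-\hat z)^TF(z)\ge0$ for all $z\in Z$. Along every trajectory of Algorithm 1 with the matrix (6), $x(t)$ converges exponentially to the global GNE $x^\diamond=0$.

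*Proof.* Suppose that $x_1=x_2=v$, $\sigma_i=\Lambda_i(x)$ and $\alpha=0$. Then

$$\sigma_i=\big(1+\tfrac12\|v\|^2,-\|v\|^2,0\big),\qquad\nabla_{x_i}\Gamma_i=\big(1-\tfrac12\|v\|^2\big)v-\|v\|^2Rv.\tag{18}$$

It follows that

$$x_i=y_i=\sqrt2(\cos2t,\sin2t),\qquad\sigma_i=\nu_i=(2,-2,0),\qquad s=-1$$

solves the dynamics of [1].

The point $z^\diamond$ with $x^\diamond=0$, $\sigma_i^\diamond=(1,0,0)$ and $\alpha^\diamond=0$ is stationary and satisfies (4). Since $D\Lambda_i(0)=0$, we have $H(z^\diamond)=I$. The constraint is inactive there, so Theorems 1 and 2 give the last assertion.

Suppose that $\hat z$ is a Minty solution, and let $F_0$ be the $(x,\sigma)$-block of $F$ at $\alpha=0$. For feasible $x$,

$$\big((x,\sigma)-(\hat x,\hat\sigma)\big)^TF_0(x,\sigma)\ge-\hat\alpha g(x)\ge0.$$

The map $F_0$ vanishes at the interior point $(x^\diamond,\sigma^\diamond)$ and has Jacobian $I$ there. Testing nearby points forces $(\hat x,\hat\sigma)=(x^\diamond,\sigma^\diamond)$. At the points (18), the left side then equals $2\|v\|^2(1-\frac12\|v\|^2)$. This is negative for the feasible choice $\|v\|=3/2$, a contradiction. □

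We next show that strict positivity in (A) is the limit for efficient methods. Consider games with $\Omega=[-1,1]^{Nn}$, no coupling constraints, and $J_i=\frac12\|\Lambda_i\|^2$. The measures are jointly quadratic, with rational coefficients of modulus at most $b$. Take full dual sets, and let $H$ be (6) with $\mu_i=1$.

*Theorem 3:* For these games, the following hold.

(a) Given $\kappa>0$, and the promise that some stationary point has $H\succeq\kappa I$, an $\varepsilon$-GNE can be computed in time polynomial in the input length, $b$, $1/\kappa$ and $1/\varepsilon$.

(b) Under the promise that some stationary point has $H\succeq0$ and $P_i\succeq I$ for all $i$, computing a $1$-GNE is NP-hard. This holds even for $n=1$ and polynomially bounded $b$.

*Proof.* (a) Take the dual sets to be boxes of polynomial size containing $\Lambda_i(\Omega)$, and fix $\gamma=a/\kappa$. There are polynomial bounds $D\ge\operatorname{diam}Z$ and $K\ge\max_Z\|F_\gamma\|$. Let $z_{t+1}$ be the Euclidean projection of $z_t-\tau F_\gamma(z_t)$ onto $Z$. By (10),

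$$\|z_{t+1}-z^\diamond\|^2\le\|z_t-z^\diamond\|^2-\tau\kappa\|x_t-x^\diamond\|^2+\tau^2K^2.$$

With $\tau=D/(K\sqrt T)$, the mean $\bar x$ of the first $T$ actions satisfies

$$\|\bar x-x^\diamond\|^2\le\frac{2DK}{\kappa\sqrt T}.$$

An error of size $\iota\le D$ in each iterate adds $O(D\iota/(\tau\kappa))$ to this bound, so inverse polynomial accuracy suffices. By Theorem 1, $x^\diamond$ is a GNE. The payoffs have polynomial Lipschitz constants on $\Omega$, which proves (a).

(b) We reduce from positive one-in-three satisfiability, which is NP-complete [16]. An instance has variables $\xi_j\in\{-1,1\}$, each occurring in some clause. A clause $\{j_1,j_2,j_3\}$ requires

$$\rho(\xi):=\xi_{j_1}+\xi_{j_2}+\xi_{j_3}+1=0.$$

The possible nonzero values of $\rho$ are $-2$, $2$ and $4$. Let $\mathcal R$ consist of the affine functions $\rho$, $-\rho$ and $\rho/2$ for all clauses. At a satisfying assignment, every $r\in\mathcal R$ vanishes. At any other assignment, some $r\in\mathcal R$ equals $2$.

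Introduce a scalar player for each $\xi_j$, and two scalar players $u_r,v_r$ for each $r\in\mathcal R$. Assign to them the quadratics

$$Q_{\xi_j}=\tfrac12\sum_{r\in\mathcal R}r(\xi)^2,\qquad Q_{u_r}=\tfrac12\big(u_r+v_r-2+r(\xi)\big)^2,\qquad Q_{v_r}=\tfrac12(v_r-u_r)^2.$$

Put $f_i=\frac12(1+Q_i)^2$. Let $L$ be a polynomial bound on the Lipschitz constants of all $f_i$ on $\Omega$ in the maximum norm. Set

$$\ell=\big\lceil L\sqrt{2+2L}\,\big\rceil,\qquad\Lambda_i=\big(1+Q_i,\ \ell(x_i^2-1)\big),$$

so that $J_i=f_i+\frac12\ell^2(x_i^2-1)^2$.

Suppose that $\xi$ is satisfying, and take $u_r=v_r=1$. All $Q_i$ and their gradients vanish. Hence this profile, with $\sigma_i=(1,0)$, is stationary and has $C_i=0$ and $P_i\ge1$. For a direction $d$, let $r_d$ denote the linear part of $r$ applied to $d$. Then

$$\begin{aligned}d^THd&=\sum_r\big[r_d^2+d_{u_r}(d_{u_r}+d_{v_r}+r_d)+d_{v_r}(d_{v_r}-d_{u_r})\big]\\&=\sum_r\big[r_d^2+r_dd_{u_r}+d_{u_r}^2+d_{v_r}^2\big]\ge0.\end{aligned}$$

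So every satisfiable instance fulfills the promise.

Now let $x$ be any $1$-GNE, and round each coordinate to a nearest sign $\bar x_i$. The deviation to $\bar x_i$ shows that $\frac12\ell^2(1-|x_i|)^2\le1+L$. Hence $L\|x-\bar x\|_\infty\le1$. The deviation to $-\bar x_i$ then gives

$$f_i(\bar x)\le J_i(x)+1\le f_i(-\bar x_i,x_{-i})+2\le f_i(-\bar x_i,\bar x_{-i})+3.\tag{19}$$

Suppose that $r(\bar\xi)=2$ for some $r$. At $\bar x$, the players $u_r$ and $v_r$ have $Q_{u_r}=\frac12(\bar u_r+\bar v_r)^2$ and $Q_{v_r}=\frac12(\bar v_r-\bar u_r)^2$. One of these equals $2$, and its owner can reduce it to $0$ by changing sign. This lowers $f_i$ by $4$, contrary to (19). Thus $\bar\xi$ is satisfying.

A polynomial-time method for the promise problem would therefore decide satisfiability: run it for its time bound, round the output, and check the clauses. □

Part (a) could also be approached by restricting the variational inequality as in [13]. In part (b), the promised equilibrium satisfies the hypotheses of [1, Theorem 1] with $\kappa_x=1$. So the player-by-player certificate of [1] cannot support a polynomial-time method on its own, unless P = NP.

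## VII. Conclusion

For games with jointly quadratic measures and strongly convex conjugates, the monotonicity needed by damping-based mirror descent can be replaced by a strict matrix inequality at one stationary point, once a curvature damping is added. This inequality is necessary and sufficient for the new dynamics to converge. With full dual sets, the limit is a global GNE, including under weakly convex inequality constraints and quadratic equality constraints. The semidefinite version of the condition already leads to an NP-hard problem. Computing the curvature damping over a communication network remains open.
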